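# Order Selection by Least Squares Cost Thresholds: a Cube-Root Law and the Critical Margin in Nested Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Carè, Garatti and Campi obtained distribution-free thresholds for the least squares cost by adding a margin to the empirical costs. They suggested choosing the order of a regression model by minimizing such a threshold. We determine which order this rule selects from $N$ observations. We consider nested linear models with a fixed true order and independent noise, under moment and regularity conditions, with many more than $N^{1/3}$ and at most $N^{1-\eta}$ candidate orders. The selected order divided by $N^{1/3}$ converges in law to a multiple of the minimizer of $B(t)+t$, where $B$ is a fractional Brownian motion with Hurst index $1/4$. The mean coverage falls below its nominal value by an amount of order $N^{-2/3}$, whose constant we identify. We also find the largest loss among all rules that do not underfit. If the constant 6 in the margin is replaced by $c\in[2,N^{3/10}]$, the rule is consistent if and only if $c/N^{1/4}\to\infty$.

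**Keywords:** coverage, cube-root asymptotics, fractional Brownian motion, least squares, order selection, order statistics

## 1. Introduction

Consider $N$ independent and identically distributed observations of a scalar response $Y$ and of a sequence of regressors $\phi_1,\phi_2,\ldots$, and call this data set $D^N$. The model of order $d$ uses the row vector $X=(\phi_1,\ldots,\phi_d)$. Its least squares estimate $\hat\beta_d$ minimizes

$$\sum_{j=1}^N (Y_j-X_j\beta)^2 .$$

The *empirical costs* are $\mathbf q_j(d)=(Y_j-X_j\hat\beta_d)^2$, and the cost of a new observation is $\mathbf q(d)=(Y-X\hat\beta_d)^2$.

Let $h_j$ be the leverage of observation $j$ in the model of order $d$. Given a *margin coefficient* $c$, define

$$
\bar{\mathbf q}_j(d):=\begin{cases}\mathbf q_j(d)\left(1+c\,\dfrac{h_j}{1-h_j}\right),& h_j<1/7,\\[2mm] +\infty,&\text{otherwise.}\end{cases}\tag{1}
$$

For $c=6$ these are the modified empirical costs of Carè, Garatti and Campi (2017), written for a scalar response. Their Theorem 1 states that the $i$th smallest of them satisfies

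$$\mathbb P\{\mathbf q(d)\le\bar{\mathbf q}_{(i)}(d)\}\ge\frac{i}{N+1}\tag{2}$$

for every fixed $d$ and every distribution of the data.

### 1.1. Goal of this paper: the order with the lowest threshold

Since (2) gives all orders the same guarantee, it is tempting to use

$$\hat d:=\arg\min_{1\le d\le\bar d}\ \bar{\mathbf q}_{(i)}(d),\tag{3}$$

where $\bar d$ is the largest candidate and ties are broken arbitrarily. This is the order that gives the shortest prediction interval. Rule (3) is suggested in point e of Section 2 of Carè et al. (2017), on the grounds that the margin grows with $d$ and so discourages overfitting. Those authors observe that the variance of the coverage would have to be small for the rule to be trusted.

We ask a different question: *which order does (3) select, and is the margin large enough to act as a penalty?*

Classical theory suggests that it is. The margin charges about $6/N$ per parameter, three times the charge in Akaike's criterion. That criterion overfits by a stochastically bounded number of parameters, Shibata (1976); Woodroofe (1982). Moreover, for criteria built on the residual sum of squares and a fixed family of models, any coefficient with $c\to\infty$ and $c/N\to0$ gives consistency, Nishii (1984).

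### 1.2. Main results of this paper

Both conclusions fail for (3). We work in a correctly specified linear model with independent noise, under Assumptions 1–3 of Section 2, and prove the following.

* For fixed $c\ge2$, the selected order grows like $N^{1/3}$ although the true order is fixed. Up to scale, its limit law depends on neither the regressors nor the noise (Theorem 1).
* The guarantee (2) is lost after selection. For fixed $c$ the deficit has exact order $N^{-2/3}$, and it is asymptotic to an explicit multiple of $\mathbb E[\hat d]/N$ (Theorem 2).
* For fixed $c>2$, no rule that avoids underfitting loses more than order $N^{-2/3}$, even with $N^{1-\eta}$ candidates. We find the sharp constant (Theorem 3).
* Within the range $2\le c\le N^{3/10}$, the rule is consistent if and only if $c/N^{1/4}\to\infty$. In that case the nominal mean coverage is restored for large $N$ (Theorem 4).

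Unlike (2), these results are asymptotic and concern a fixed distribution. Theorems 1 and 2 also apply to the choice of the shortest jackknife interval.

The main difficulty is that the same observations determine the fit and the order statistic. We separate the two roles by rounding the noise in a narrow band around the relevant quantile. Rounding hardly changes the fit, and the positions within the band remain conditionally independent.

### 1.3. Other related literature

Yang and Kuchibhotla (2021) study the choice of the shortest among $k$ split conformal intervals. With $N$ calibration points, they bound the loss of coverage by $O(\sqrt{\log(2k)/N})$ for every distribution. Liang et al. (2024) restore exact validity by enlarging the selected set. Both papers use models fitted on separate data, and neither describes the law of the selected model. Our setting is more specific, but it needs no separate data and yields the exact order and constant of the loss. Leeb (2009) treats prediction intervals after selection by a sum-of-squares criterion in Gaussian models. Theorem 3 adopts the simultaneous viewpoint of Berk et al. (2013).

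Selection by a median of prediction errors has been considered by Zheng and Yang (1998) and Yu and Clarke (2015). Minimizing a residual quantile over a *parameter* of fixed dimension is known to give cube-root rates, Kim and Pollard (1990). Here every model is fitted by ordinary least squares and the minimization is over the *dimension*, which leads to a different limit process.

The bias of order $d/N$ in the empirical distribution of residuals goes back to Portnoy (1986) and Mammen (1996). The scale $N^{-3/4}$ for local fluctuations of a quantile is due to Bahadur (1966) and Kiefer (1967). We need an expansion that resolves both effects jointly over many nested models. Finally, fractional Brownian motion with index $1/4$ describes a particle of given rank among independent diffusing particles, Harris (1965); Dürr et al. (1985); Swanson (2007). That picture guides our analysis, but those results do not apply directly, because residuals are dependent.

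### 1.4. Structure of the paper

Section 2 states and discusses the theorems, and Section 3 evaluates their constants in an example. The proofs occupy Appendices A–D.

### 1.5. Notation

* $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_p$ is the $L^p$ norm of a random variable.
* $\mathbf X$ is the $N\times d$ matrix with rows $X_j=(\phi_{j1},\ldots,\phi_{jd})$, and $\hat\Sigma=\mathbf X^T\mathbf X/N$.
* $H=H_d$ is the orthogonal projection on the columns of $\mathbf X$, so that $h_j=H_{jj}$. We put $H_0=0$.
* $\Rightarrow$ denotes convergence in law as $N\to\infty$.
* $K$ and $K_p$ denote constants that do not depend on $N$, $d$ or $c$.

## 2. The Selected Order and its Coverage

Fix a coverage level $\tau\in(0,1)$.

**Assumption 1 (regressors).** *The sequence $(\phi_k)$ is orthonormal in $L^2$, $\phi_1=1$, and $\sup_k\mathbb E|\phi_k|^p<\infty$ for every $p$. As $\ell\to\infty$, $\ell^{-1}\sum_{k\le\ell}\phi_k^2$ converges in probability to a random variable $\rho$.* ⋆

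Orthonormality is only a normalization, since the Gram–Schmidt procedure does not alter nested models. The assumption holds with $\rho=1$ for an intercept followed by independent standardized regressors with bounded moments. It therefore covers non-degenerate Gaussian regressors with any covariance. It also holds for the trigonometric basis evaluated at a uniform variable. In all cases $\mathbb E\rho=1$, by uniform integrability.

**Assumption 2 (response).** *$Y=\sum_{k\le d_0}\beta^\circ_k\phi_k+\epsilon$, with $d_0$ and $\beta^\circ$ fixed. The noise $\epsilon$ is independent of the regressors. It has mean zero, variance $\sigma^2$, finite moments of all orders, and a density $f$. For some $x>0$ with $\mathbb P\{|\epsilon|\le x\}=\tau$:*

*(i) $f$ is positive and twice continuously differentiable near $x$ and $-x$, and $f'(x)<f'(-x)$;*

*(ii) $\mathbb P\{|Y-\sum_{k\le d}\beta_k^\circ\phi_k|\le x\}<\tau$ for $1\le d<d_0$.* ⋆

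Condition (ii) says that omitting relevant regressors worsens the quantile. Both conditions hold if $\beta^\circ_{d_0}\ne0$ and $f$ is smooth and symmetric with $f'<0$ on $(0,\infty)$.

**Assumption 3 (tuning).** *The rank $i$, the largest order $\bar d$ and the coefficient $c$ are deterministic functions of $N$. For some $\eta>0$,*

$$i=\tau N+O(\sqrt N),\qquad \bar d/N^{1/3}\to\infty,\qquad\bar d\le N^{1-\eta},\qquad2\le c\le N^{3/10}.$$ ⋆

Write $g=f(x)+f(-x)$ and $g'=f'(x)-f'(-x)$ for the density of $|\epsilon|$ at $x$ and its derivative there. Define

$$a=\Big(\frac c2-1\Big)xg,\qquad b=-\frac{\sigma^2g'}2,\qquad\mu=a+b,\qquad v^2=\sqrt{\frac2\pi}\,\sigma g\,\mathbb E\sqrt\rho,\tag{4}$$

$$m=(v/\mu)^{4/3}N^{1/3}.\tag{5}$$

Here $a\ge0$, $b>0$, and $\mu/c$ is bounded away from zero and infinity. Hence $m\to\infty$ exactly when $c=o(N^{1/4})$.

Let $B$ be the continuous centred Gaussian process on $[0,\infty)$ with $B(0)=0$ and $\mathbb E(B(t)-B(s))^2=|t-s|^{1/2}$, and let

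$$T:=\arg\min_{t\ge0}\{B(t)+t\}.$$

Lemma 3 in Appendix C shows that $T$ is almost surely unique and positive, with finite moments.

**THEOREM 1 (law of the selected order).** *Under Assumptions 1–3, if $c=o(N^{1/4})$, then*

$$\hat d/m\Rightarrow T,$$

*and all positive moments converge.* ⋆

The proofs of this theorem and of the next three are completed in Appendix D. We first discuss what the result means.

**a. [intuitive explanation]**
The following argument is heuristic. Each irrelevant regressor moves each residual by about $N^{-1/2}$, so the residuals perform random walks as $d$ increases. After $d$ steps they have moved by about $\sqrt{d/N}$, and about $\sqrt{Nd}$ of them have crossed the level $x$ in absolute value. The net number of crossings fluctuates by $(Nd)^{1/4}$.

On the same scale, the systematic increase of the threshold is $\mu d$. The part $bd$ reflects a real deterioration of the prediction, and the part $ad$ is the surplus of the margin over a leave-one-out correction. The fluctuation dominates until $(Nd)^{1/4}\approx\mu d$, that is, until $d\approx m$.

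**b. [mean coverage after selection]**
Denote the coverage of the model of order $d$ by

$$\mathbf C_d:=\mathbb P\{\mathbf q(d)\le\bar{\mathbf q}_{(i)}(d)\mid D^N\}.$$

The mean coverage after selection is $\mathbb E[\mathbf C_{\hat d}]$.

**THEOREM 2 (loss of mean coverage).** *Under Assumptions 1–3, if $c=o(N^{1/4})$, then*

$$\mathbb E[\mathbf C_{\hat d}]=\frac i{N+1}-(1+o(1))\,(3a+4b)\,\frac{m\,\mathbb E[T]}N .\tag{6}$$

*Moreover, $N\operatorname{Var}(\mathbf C_{\hat d})\to\tau(1-\tau)$.* ⋆

For $c=6$, inequality (2) with $d=\hat d$ thus fails for all large $N$, already with Gaussian data. The variance of the coverage is asymptotically that of an ordinary order statistic, and the deficit is smaller than one standard deviation. A small variance therefore keeps the coverage close to $\tau$, but it does not prevent the order from diverging.

The coefficient in (6) is $3a+4b=4\mu-a$. The margin earns $a/N$ of coverage for each selected parameter, and selection takes back $4\mu/N$ on average.

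**c. [protection against arbitrary selection]**
Although the margin is too small to identify the order, it limits the damage that any selection can cause.

**THEOREM 3 (simultaneous coverage).** *Under Assumptions 1–3, if $\liminf c>2$ and $c=o(N^{1/4})$, then*

$$\mathbb E\Big[\min_{d_0\le d\le\bar d}\mathbf C_d\Big]=\frac i{N+1}-(3+o(1))\,\mathbb E[T]\,\frac{v^{4/3}}{a^{1/3}N^{2/3}}.\tag{7}$$ ⋆

The leading term does not involve $\bar d$. For fixed $c>2$, take $i=\lceil\tau(N+1)+AN^{1/3}\rceil$ with $A>3\,\mathbb E[T]v^{4/3}a^{-1/3}$. Then, for large $N$, every data-dependent order in $[d_0,\bar d]$ has mean coverage at least $\tau$. This fails if $A$ is below that value. A shift of $N^{1/3}\log N$ ranks works without knowledge of the constants.

**d. [the margin needed for consistency]**
By Theorem 1, the choice $c=\log N$ still gives an order of size $N^{1/3}(\log N)^{-4/3}$. The next theorem locates the transition.

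**THEOREM 4 (critical margin).** *Under Assumptions 1–3,*

$$\mathbb P\{\hat d=d_0\}\to1\quad\text{if and only if}\quad c/N^{1/4}\to\infty .$$

*When this condition holds, $\mathbb E[\mathbf C_{\hat d}]>i/(N+1)$ for all large $N$.* ⋆

**e. [the jackknife]**
The jackknife interval, see Barber et al. (2021), uses $\mathbf q_j(d)/(1-h_j)^2$ in place of (1). The proofs of Theorems 1 and 2 for $c=2$ use only that $\bar{\mathbf q}_j\ge\mathbf q_j$ and that $\bar{\mathbf q}_j=\mathbf q_j\{1+2h_j+O(h_j^2)\}$ for small $h_j$. Both theorems therefore hold for the shortest jackknife interval, with $a=0$.

## 3. A Numerical Example

Let the noise be Gaussian and $\rho=1$. Write $z=x/\sigma$, and let $\varphi$ be the standard normal density. Then

$$a=(c-2)z\varphi(z),\qquad b=z\varphi(z),\qquad v^2=2\sqrt{2/\pi}\,\varphi(z).$$

Table 1 evaluates the limit formulas for $\tau=0.9$. These are asymptotic constants, not simulation results.

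**Table 1.** Selected order and loss of mean coverage for $\tau=0.9$.

| Threshold | Limit in law of $\hat d/N^{1/3}$ | Limit of $N^{2/3}\times$ loss |
|---|---|---|
| Jackknife | $3.20\,T$ | $2.17\,\mathbb E[T]$ |
| Equation (1) with $c=6$ | $0.374\,T$ | $1.02\,\mathbb E[T]$ |

In general, the ratio of the loss in (6) to the worst loss in (7) is asymptotically $(1+4u/3)/(1+u)^{4/3}$, where $u=b/a$. With Gaussian noise and $c=6$ we have $u=1/4$, and the ratio is $0.990$ for every $\tau$. So, among orders $d\ge d_0$, choosing the lowest threshold loses 99% of what would be lost by deliberately choosing the lowest coverage.

## A. Preliminary Estimates

We may assume $\eta\le1/5$. For $1\le d\le N^{1-\eta}$, put

$$\kappa=\eta/8,\qquad n=\lfloor N^{2/5}\rfloor,\qquad\lambda=\sqrt{d/N},\qquad w=\max\{N^{-1/4},\lambda^{5/6}\}.$$

Then $w\to0$ uniformly in $d$, $\lambda/w\le N^{-\eta/12}$, and $w=N^{-1/4}$ for all $d\le n$.

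An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(N^{-A})$ for every $A$. We write $U=O_*(V)$ if, for every $\delta>0$, $|U|\le N^\delta V$ w.o.p., uniformly in the indices involved. This is the stochastic domination of Erdős et al. (2013). By the union bound, such estimates hold simultaneously for all $j$ and $d$.

We use three standard inequalities.

* *Rosenthal (1970).* For independent centred $V_j$ and $p\ge2$,
$$\mathbb E\Big|\sum V_j\Big|^p\le K_p\Big\{\Big(\sum\mathbb EV_j^2\Big)^{p/2}+\sum\mathbb E|V_j|^p\Big\}.$$
* *Bernstein*, in the matrix form of Tropp (2012). For independent centred symmetric $d\times d$ matrices with $\|A_j\|\le L$ and $\|\sum\mathbb EA_j^2\|\le V$,
$$\mathbb P\Big\{\Big\|\sum A_j\Big\|\ge t\Big\}\le2d\exp\{-t^2/(2V+2Lt/3)\}.$$
In particular, $\|\sum A_j\|=O_*(\sqrt V+L)$.
* *Decoupling*, de la Peña and Giné (1999), Theorem 3.1.1. If the $\epsilon_j$ are independent and $(\epsilon'_j)$ is an independent copy, then for $p\ge1$
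$$\Big\|\sum_{j\ne k}\psi_{jk}(\epsilon_j,\epsilon_k)\Big\|_p\le K\Big\|\sum_{j\ne k}\psi_{jk}(\epsilon_j,\epsilon'_k)\Big\|_p .$$

**Lemma 1.** *We have $\|\hat\Sigma-I\|=O_*(\lambda)$ and $h_j=O_*(\lambda^2)$. For $0\le d'<d\le n$,*

$$\frac N{d-d'}(H_d-H_{d'})_{jj}=\frac1{d-d'}\sum_{d'<k\le d}\phi_{jk}^2+O_*(N^{-1/10}).\tag{8}$$ ⋆

*Proof.* The variable $\|X_j\|^2/d$ is bounded in every $L^p$. Truncating $X_j^TX_j$ to the event $\|X_j\|^2\le N^\delta d$ therefore changes nothing w.o.p., and changes its mean by $O(N^{-A})$ for every $A$. Bernstein's inequality with $L,V\le2N^\delta\lambda^2$ gives the first claim. The second follows from $h_j=X_j\hat\Sigma^{-1}X_j^T/N$.

Let $\Phi_k$ be the $k$th column of regressors, $k\le n$. By Rosenthal's inequality, $\Phi_l^T\Phi_k/N=\mathbb 1(l=k)+O_*(N^{-1/2})$. Together with the first claim, this gives

$$(H_{k-1}\Phi_k)_j=O_*(k/\sqrt N),\qquad\|H_{k-1}\Phi_k\|^2=O_*(k).$$

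The unit vector along $(I-H_{k-1})\Phi_k$ thus has $j$th entry $N^{-1/2}\{\phi_{jk}+O_*(N^{-1/10})\}$. Squaring and summing over $d'<k\le d$ proves (8). □

**Lemma 2.** *Let $\xi_j=\xi(\epsilon_j)$ and $\zeta_j=\zeta(\epsilon_j)$ be centred, where the functions may depend on $N$ and $d$. Suppose that $|\xi_j|\le K/w$, $\mathbb E\xi_j^2\le K/w$, and $\|\zeta_j\|_p\le K_p$ for every $p$. Then*

$$(H\zeta)_j=O_*(\lambda),\qquad(H\xi)_j=O_*(\lambda/\sqrt w),\qquad\sum\xi_j=O_*(\sqrt{N/w}),\tag{9}$$

$$\xi^TH\zeta=d\,\mathbb E[\xi_1\zeta_1]+O_*(\sqrt{d/w}),\qquad\zeta^TH\zeta=d\,\mathbb E\zeta_1^2+O_*(\sqrt d),\tag{10}$$

$$\|H\operatorname{diag}(\xi)H\|=O_*(\sqrt w).\tag{11}$$ ⋆

*Proof.* Condition on the regressors. By Lemma 1, $H$ has rank $d$ w.o.p., and $\bar h:=\max_j h_j=O_*(\lambda^2)$. For a fixed vector $u$, Rosenthal's inequality gives

$$\|u^T\zeta\|_p\le K_p\|u\|,\qquad\|u^T\xi\|_p\le K_p\big(\|u\|w^{-1/2}+N^{1/p}w^{-1}\max_j|u_j|\big).\tag{12}$$

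Row $k$ of $H$ has norm $\sqrt{h_k}$, and its entries are at most $\sqrt{h_k\bar h}$ in absolute value. Markov's inequality with large $p$ yields (9).

By decoupling, (12) and Minkowski's inequality,

$$\Big\|\sum_{j\ne k}H_{jk}\xi_j\zeta_k\Big\|_p\le K_p\Big(\sum_k\Big\|\sum_{j\ne k}H_{jk}\xi_j\Big\|_p^2\Big)^{1/2}\le K_pN^{1/p}\sqrt d\,\Big(\frac1{\sqrt w}+\frac{\sqrt{\bar h}}w\Big).$$

The centred diagonal part has $L^p$ norm at most $K_p\sqrt{d\bar h}/w$. Since $\sqrt{\bar h}/w=O_*(1)$, the first half of (10) follows. The second half is proved in the same way, using only the first bound in (12).

Finally, write $H=UU^T$ with $U^TU=I$, and let $U_j$ be the rows of $U$. Bernstein's inequality applies to $\sum\xi_jU_j^TU_j$ with $L,V\le K\bar h/w=O_*(w)$. This is (11). □

## B. An Expansion for Thresholds and Coverages

In this appendix, $d_0\le d\le N^{1-\eta}$ and $2\le c\le1/\lambda$. Put

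$$R_d=\sqrt{\bar{\mathbf q}_{(i)}(d)},\qquad\nu=f(x)-f(-x),\qquad\mathcal E_d=N^{-\kappa}\{(Nd)^{1/4}+cd\}.$$

All remainders will be absorbed by means of the bound

$$(Nw)^{1/4}+\sqrt{d/w}+N\lambda w^{3/2}+cd\sqrt w+\sqrt{cd}\le K\mathcal E_d.\tag{13}$$

To check it, first note that $\sqrt{cd}\le cd\sqrt w+w^{-1/2}$. For $d\le n$, the first four terms are $N^{3/16}$, $N^{1/8}\sqrt d$, $N^{1/8}\sqrt d$ and $cdN^{-1/8}$, and $N^{1/8}\sqrt d\le N^{-1/40}(Nd)^{1/4}$. For $d>n$, they are at most $dN^{-3/20}$, $dN^{-3/40}$, $d\lambda^{1/4}$ and $cd\lambda^{1/4}$, and $\lambda^{1/4}\le N^{-\kappa}$.

We now define the rounding. For $s=\pm1$, set $s_j=s$ if $|s\epsilon_j-x|\le w$, and set $s_j=0$ if neither case occurs. Let $J=\{j:s_j\ne0\}$ and $\omega_s=\mathbb P\{s_1=s\}$. The ratios $\omega_{\pm1}/w$ are bounded away from zero and infinity, and $|J|\le KNw$ w.o.p. Define

$$\tilde\epsilon_j=\mathbb E[\epsilon_j\mid s_j]\quad(j\in J),\qquad\tilde\epsilon_j=\epsilon_j\quad(j\notin J).$$

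The $\tilde\epsilon_j$ are independent and centred, with variance $\sigma^2+O(w^3)$ and bounded moments.

Let $\mathcal G$ be generated by the regressors and by all pairs $(s_j,\tilde\epsilon_j)$. Given $\mathcal G$, the variables $u_j=|\epsilon_j|-x$, $j\in J$, are independent. Their densities on $[-w,w]$ are $f(s_j(x+u))/\omega_{s_j}\le K/w$. Call their distribution functions $F_j$, and let $e_j(t)=\mathbb 1(u_j\le t)-F_j(t)$.

With $M_0=\#\{j:|\epsilon_j|\le x\}$, introduce the $\mathcal G$-measurable quantities

$$\Delta=H_d\tilde\epsilon,\qquad\theta_j=\theta_j(d)=s_j\Delta_j-\frac{cx}2h_j,\qquad\bar M=\mathbb E[M_0\mid\mathcal G],\qquad y_0=\frac{i-\bar M-\nu\sum\tilde\epsilon_j}{Ng}.$$

Lemmas 1 and 2 give $\theta_j=O_*(\lambda)$. Since $\bar M$ is a sum of independent bounded variables with mean $\tau$, we also have $y_0=O_*(N^{-1/2})$. Finally, let

$$S=i-\bar M-\sum_{j\in J}e_j(y_0),\qquad Z(d)=\sum_{j\in J}\{e_j(y_0)-e_j(y_0+\theta_j(d))\}.\tag{14}$$

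All orders $d\le n$ share the same band, and hence the same $\mathcal G$, $y_0$ and $S$.

**Proposition 1.** *Uniformly in the stated range of $d$ and $c$,*

$$Ng(R_d-x)=S-\nu\sum\epsilon_j+\mu d+Z(d)+O_*(\mathcal E_d),\tag{15}$$

$$N(\mathbf C_d-\tau)=S+ad+Z(d)+O_*(\mathcal E_d).\tag{16}$$

*Moreover,*

$$\mathbb ES=i-N\tau,\qquad S=i-M_0+O_*(N^{1/4}),\qquad Z(d)=O_*((Nd)^{1/4}).\tag{17}$$ ⋆

*Proof.* For $\mathcal G$-measurable $t_j$ and $t_j'$, Bernstein's inequality applied conditionally gives

$$\sum_{j\in J}\{e_j(t_j)-e_j(t_j')\}=O_*\Big(1+\sqrt{N\max_j|t_j-t_j'|}\Big).\tag{18}$$

The $e_j$ are conditionally centred and $M_0=\bar M+\sum_Je_j(0)$, so (17) follows.

When $t_j=y+\theta_j$ and $t_j'=y_0+\theta_j$, bound (18) holds simultaneously for all $|y|\le1$. Indeed, it holds on a grid of mesh $1/N$. The indicators and the $F_j$ are monotone in $y$, and $\sum_JF_j(y+\theta_j)$ changes by at most $K$ between neighbouring grid points.

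*Step 1: reduction to a counting function.* Apply (9) to $\xi=(\epsilon-\tilde\epsilon)/w^2$. This gives

$$(H\epsilon)_j=\Delta_j+O_*(\lambda w^{3/2}),\qquad\sum(\epsilon_j-\tilde\epsilon_j)=O_*(\sqrt Nw^{3/2})=O_*(\mathcal E_d).\tag{19}$$

The residual vector is $\epsilon-H\epsilon$, and w.o.p. all leverages are below $1/7$. Hence

$$\sqrt{\bar{\mathbf q}_j(d)}=|\epsilon_j-(H\epsilon)_j|\,\{1+ch_j/2+O_*(c^2\lambda^4)\}=|\epsilon_j|+O_*(\lambda).$$

For $j\notin J$, w.o.p. this number lies on the same side of $x$ as $|\epsilon_j|$, at distance more than $w/2$ from $x$. For $j\in J$, we have more precisely

$$\sqrt{\bar{\mathbf q}_j(d)}=x+u_j-\theta_j+O_*(\lambda w^{3/2}+c\lambda^2w)=x+u_j-\theta_j+O_*(\mathcal E_d/N).$$

Define

$$M(y)=\#\{j\notin J:|\epsilon_j|<x\}+\#\{j\in J:u_j\le y+\theta_j\}.$$

Fix $\delta\in(0,\kappa)$ and put $r=N^{\delta-1}\mathcal E_d$. Then w.o.p., for all $|y|\le w/4$,

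$$M(y-r)\le\#\Big\{j:\sqrt{\bar{\mathbf q}_j(d)}\le x+y\Big\}\le M(y+r).\tag{20}$$

*Step 2: expansion of the counting function.* Let $y$ be any random variable with

$$N|y-y_0|=O_*(\sqrt{Nw}+cd).\tag{21}$$

In particular, $y=O_*(N^{-1/2}+c\lambda^2)=O_*(\lambda)$. We have the identity

$$M(y)=\bar M+\sum_{j\in J}e_j(y+\theta_j)+\sum_{j\in J}\{F_j(y+\theta_j)-F_j(0)\}.\tag{22}$$

By (18) and (13), replacing $y$ by $y_0$ in the first sum costs $O_*(\mathcal E_d)$. That sum is therefore $i-\bar M-S-Z(d)+O_*(\mathcal E_d)$.

For the second sum, put $\alpha_j=f(s_jx)/\omega_{s_j}$ and $\alpha_j'=s_jf'(s_jx)/\omega_{s_j}$ for $j\in J$, and let both vanish for $j\notin J$. Then

$$\mathbb E\alpha_j=g,\qquad\mathbb E\alpha_j'=g',\qquad\mathbb E[s_j\alpha_j]=\nu,\qquad\mathbb E[s_j\alpha_j\tilde\epsilon_j]=xg+O(w).$$

By Taylor's formula, the second sum equals

$$\sum\alpha_j(y+\theta_j)+\frac12\sum\alpha_j'(y+\theta_j)^2+O_*(N\lambda^3).$$

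Replacing $(y+\theta_j)^2$ by $\Delta_j^2$ costs $O_*(N\lambda(|y|+c\lambda^2))=O_*(\sqrt d+cd\lambda)$.

After centring, each of $\alpha_j$, $s_j\alpha_j$ and $\alpha'_j$ can serve as $\xi_j$ in Lemma 2. Since $H$ fixes the constant vector, we obtain

$$
\begin{aligned}
y\sum\alpha_j&=Ngy+O_*(\sqrt{d/w})&&\text{by (9)},\\
\sum s_j\alpha_j\Delta_j&=\nu\sum\tilde\epsilon_j+xgd+O_*(dw+\sqrt{d/w})&&\text{by (10)},\\
\sum\alpha_jh_j=\operatorname{tr}(H\operatorname{diag}(\alpha)H)&=gd+O_*(d\sqrt w)&&\text{by (11)},\\
\sum\alpha_j'\Delta_j^2=\Delta^TH\operatorname{diag}(\alpha')H\Delta&=g'\sigma^2d+O_*(\sqrt d+d\sqrt w)&&\text{by (10), (11)}.
\end{aligned}
$$

The total coefficient of $d$ is $xg-cxg/2+g'\sigma^2/2=-\mu$. Using (13), identity (22) becomes

$$M(y)-i=Ng(y-y^*)+O_*(\mathcal E_d),\qquad y^*:=\frac{S-\nu\sum\tilde\epsilon_j+\mu d+Z(d)}{Ng}.\tag{23}$$

*Step 3: inversion.* We have

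$$Ng(y^*-y_0)=\mu d-\sum_{j\in J}e_j(y_0+\theta_j)=O_*(cd+\sqrt{Nw}).$$

Also $Nr\le\sqrt{Nw}+cd$, because $(Nd)^{1/4}=\sqrt{N\lambda}$. So both $y^*\pm r$ satisfy (21), and (23) gives $M(y^*-r)<i<M(y^*+r)$ w.o.p. By (20), $|R_d-x-y^*|\le2r$ w.o.p. Since $\delta$ is arbitrary, (15) follows from (19).

*Step 4: the coverage.* Pad $\beta^\circ$ with zeros, and let $L=X(\hat\beta_d-\beta^\circ)$ for a new observation. Put $y=R_d-x$, which satisfies (21). Taylor's formula gives

$$\int_{-R_d+L}^{R_d+L}f=\tau+gy+\nu L+\frac{g'}2L^2+O(y^2+|yL|+|L|^3).\tag{24}$$

For small $y$ this holds for all $L$, because the left side is bounded. Its expectation given $D^N$ is $\mathbf C_d$. It remains to estimate three conditional moments of $L$.

By orthonormality, Lemma 1 and (10),

$$N\,\mathbb E[L^2\mid D^N]=N\|\hat\beta_d-\beta^\circ\|^2=\{1+O_*(\lambda)\}\,\epsilon^TH\epsilon=\sigma^2d+O_*(\sqrt d+d\lambda).$$

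If a row vector $z$ is a function of the regressors, including the new ones, then (12) gives $z(\hat\beta_d-\beta^\circ)=O_*(\|z\|/\sqrt N)$. The sample mean $\bar X$ satisfies $\|\bar X-\mathbb EX\|\le\|\hat\Sigma-I\|$. By the first normal equation, $N\bar X(\hat\beta_d-\beta^\circ)=\sum\epsilon_j$. Taking $z=\bar X-\mathbb EX$ yields

$$N\,\mathbb E[L\mid D^N]=\sum\epsilon_j+O_*(\sqrt d).$$

Taking $z=X$ yields $L=O_*(\lambda)$. By Markov's inequality, for all $\delta,A>0$ we have $\mathbb P\{|L|>N^\delta\lambda\mid D^N\}\le N^{-A}$ w.o.p. Also $\mathbb E[L^6\mid D^N]\le Kd^3\|\hat\beta_d-\beta^\circ\|^6\le KN^3$ w.o.p. The Cauchy–Schwarz inequality then gives $\mathbb E[|L|^3\mid D^N]=O_*(\lambda^3)$.

Inserting these estimates in (24),

$$N(\mathbf C_d-\tau)=Ng(R_d-x)+\nu\sum\epsilon_j-bd+O_*(\sqrt d+cd\lambda).$$

Together with (15), this proves (16). □

## C. The Fluctuation Process

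In this appendix $w=N^{-1/4}$ and $2\le c\le N^{3/10}$. Formula (14) defines $Z(d)$ for all $0\le d\le n$, with $Z(0)=0$. Let $\Omega\in\mathcal G$ be the event

$$\big\|H_n\operatorname{diag}\big(\mathbb 1(j\in J)/w\big)H_n\big\|\le K.$$

By (11), $\Omega$ holds w.o.p. if $K$ is large enough.

**Proposition 2.** *Let $m_*\ge1$ be a deterministic sequence with $m_*=O(N^{1/3})$.*

*(i) The variable*

$$\Lambda:=\mathbb 1_\Omega\max_{d\le n}\frac{|Z(d)|}{v(Nm_*)^{1/4}(1+d/m_*)^{1/2}}$$

*is bounded in every $L^p$, uniformly in $N$.*

*(ii) Suppose that $c=O(N^{1/4})$ and $m_*\to\infty$. Define $W_N(d/m_*)=Z(d)/\{v(Nm_*)^{1/4}\}$ and interpolate linearly. Then $W_N\Rightarrow B$ in $C[0,t]$ for every $t>0$.*

*(iii) If $c=O(N^{1/4})$, then for every $A>0$,*

$$\liminf\mathbb P\{Z(d_0+1)-Z(d_0)<-AN^{1/4}\}>0.$$ ⋆

*Proof.* For $0\le d'<d\le n$, write $\ell=d-d'$ and $\Pi=H_d-H_{d'}$. Given $\mathcal G$, the increment $Z(d)-Z(d')$ is a signed sum of independent centred Bernoulli variables with parameters

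$$\pi_j=|F_j(y_0+\theta_j(d))-F_j(y_0+\theta_j(d'))|,\qquad j\in J.$$

Here $\theta_j(d)-\theta_j(d')=s_j(\Pi\tilde\epsilon)_j-cx\Pi_{jj}/2$.

*(i)* The range of $H_n$ contains the constant vector and the range of $\Pi$. On $\Omega$ we therefore have

$$\frac{|J|}w\le KN,\qquad\frac1w\sum_{j\in J}(\Pi\tilde\epsilon)_j^2\le K\|\Pi\tilde\epsilon\|^2,\qquad\frac1w\sum_{j\in J}\Pi_{jj}\le K\ell.\tag{25}$$

Since $c\ell\le\sqrt{N\ell}$, the Cauchy–Schwarz inequality gives $\sum\pi_j\le K\sqrt N(\|\Pi\tilde\epsilon\|+\sqrt\ell)$ on $\Omega$. Expanding in an orthonormal basis of the range of $\Pi$ and using (12) gives $\mathbb E\|\Pi\tilde\epsilon\|^p\le K_p\ell^{p/2}$. Rosenthal's inequality, applied conditionally, now yields

$$\big\|\mathbb 1_\Omega\{Z(d)-Z(d')\}\big\|_p\le K_p(N\ell)^{1/4}.\tag{26}$$

For $p>4$ and $k\le n$, binary expansion of $d$ gives

$$\Big\|\mathbb 1_\Omega\max_{d\le k}|Z(d)|\Big\|_p\le K_p\sum_{l\ge0:\,2^l\le k}(k/2^l)^{1/p}(N2^l)^{1/4}\le K_p(Nk)^{1/4}.$$

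Summing over dyadic ranges of $d/m_*$ gives $\|\Lambda\|_p\le K_p\sum_{l\ge0}2^{l/4-l/2}<\infty$.

*(ii)* Tightness follows from (26) and Kolmogorov's criterion. To identify the limit, we compute conditional variances. W.o.p., all arguments of the $F_j$ lie in $[-w,w]$, so

$$\pi_j=\{1+O(w)\}\,\alpha_j|\theta_j(d)-\theta_j(d')|,\qquad\max_j\pi_j=O_*(N^{-1/20}).$$

By (25), the leverage terms contribute $O(c\ell)=o(\sqrt{N\ell})$ to $\sum\pi_j$. Thus, w.o.p.,

$$\frac{\operatorname{Var}\{Z(d)-Z(d')\mid\mathcal G\}}{\sqrt{N\ell}}=(1+o(1))\,\Xi+o(1),\qquad\Xi:=\frac1N\sum\alpha_j|\chi_j|,\quad\chi:=\sqrt{N/\ell}\ \Pi\tilde\epsilon.\tag{27}$$

We claim that $\Xi\to v^2$ in $L^2$ when $d'/m_*\to s$ and $d/m_*\to t>s\ge0$.

Let $\mathbb E'$ and $\mathbb E''$ be the expectations under the probability densities $\alpha_1/g$ and $\alpha_1\alpha_2/g^2$. By exchangeability of the observations,

$$\mathbb E\Xi=g\,\mathbb E'|\chi_1|,\qquad\mathbb E\Xi^2=\frac{N-1}Ng^2\,\mathbb E''|\chi_1\chi_2|+O\Big(\frac{\mathbb E'\chi_1^2}{Nw}\Big).\tag{28}$$

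These changes of measure affect only the laws of $\epsilon_1$ and $\epsilon_2$, whose moments stay bounded. By (8), the coefficients of $\chi_j$ satisfy

$$\sqrt{N/\ell}\,|\Pi_{jk}|\le\sqrt{(N/\ell)\,\Pi_{jj}\Pi_{kk}}=O_*(\sqrt{\ell/N}).$$

In particular, the contributions of $\tilde\epsilon_1$ and $\tilde\epsilon_2$ to $\chi_1$ and $\chi_2$ vanish in every $L^p$.

The Gram matrix of the coefficient vectors of $\chi_1$ and $\chi_2$ is $(N/\ell)(\Pi_{jk})_{j,k\le2}$. By (8) and Assumption 1, its diagonal entries are bounded in every $L^p$, and they converge in probability to independent copies $\rho_1,\rho_2$ of $\rho$. Its off-diagonal entry tends to zero in $L^2$, because exchangeability and $\sum_{j,k}\Pi_{jk}^2\le\ell$ give $\mathbb E(N\Pi_{12}/\ell)^2\le2/\ell$.

Apply Lindeberg's theorem conditionally on the regressors. Under either change of measure,

$$(\chi_1,\chi_2)\Rightarrow\sigma(\sqrt{\rho_1}\,G_1,\sqrt{\rho_2}\,G_2),$$

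where $G_1,G_2$ are standard normal and all four variables are independent. The fourth moments of $\chi_1$ and $\chi_2$ are bounded, by (12). Hence (28) gives $\mathbb E\Xi\to v^2$ and $\mathbb E\Xi^2\to v^4$, which proves the claim.

By (27) and polarization, the conditional covariances of $W_N$ at grid points converge in probability to those of $B$. Given $\mathcal G$, the process is a sum of independent centred terms bounded by $K(Nm_*)^{-1/4}$. A second application of Lindeberg's theorem gives convergence of the finite-dimensional laws.

*(iii)* Take $d'=d_0$ and $\ell=1$. Relations (27) and (28), and the moment bounds above, remain valid. By (8), $\mathbb E'\chi_1^2\to\sigma^2$. Since $\mathbb E'\chi_1^4$ is bounded, Hölder's inequality shows that $\mathbb E\Xi$ is bounded away from zero. Also $\mathbb E\Xi^2$ is bounded.

By the Paley–Zygmund inequality, there is $\delta>0$ such that, for large $N$, the conditional variance of $Z(d_0+1)-Z(d_0)$ exceeds $\delta\sqrt N$ with probability at least $\delta$. On that event, the Berry–Esseen theorem bounds the conditional probability in (iii) from below by $\mathbb P\{G_1<-A/\sqrt\delta\}-o(1)$. □

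**Lemma 3.** *The minimizer $T$ is almost surely unique and positive. Both $T$ and $B(T)$ have finite moments of all orders, and*

$$\mathbb E[B(T)]=-4\,\mathbb E[T].\tag{29}$$ ⋆

*Proof.* The maximum of $|B|$ on $[0,1]$ has all moments. By self-similarity and a dyadic decomposition, so does $\sup_t|B(t)|/(1+t)^{1/2}$. This gives existence of a minimizer and the moment bounds.

Uniqueness follows from Lemma 2.6 of Kim and Pollard (1990). It states that a continuous Gaussian process on a $\sigma$-compact metric space, whose increments between distinct points have positive variance, almost surely does not attain its supremum at two points.

For $s<t$, the correlation of $B(s)$ and $B(t)$ lies in $[0,(s/t)^{1/4}]$. Take $t_k=\delta^k$ for $k=1,\ldots,l$. As $\delta\to0$, the variables $B(t_k)/t_k^{1/4}$ converge to independent standard normals. If $T=0$, each of them is at least $-t_k^{3/4}$. Hence $\mathbb P\{T=0\}\le2^{-l}$ for every $l$.

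For (29) we perturb the drift, a device used by Pimentel (2014). Let $\psi(u)=\mathbb E\min_t\{B(t)+ut\}$ for $u>0$. Self-similarity gives $\psi(u)=u^{-1/3}\psi(1)$. Evaluating at $T$ gives $\psi(u)\le\psi(1)+(u-1)\mathbb E[T]$, with equality at $u=1$. Therefore $\mathbb E[T]=\psi'(1)=-\psi(1)/3$. Since $\psi(1)=\mathbb E[B(T)]+\mathbb E[T]$, this is (29). □

## D. Proofs of Theorems 1–4

**Lemma 4.** *Under Assumptions 1–3, $d_0\le\hat d\le n$ w.o.p. If $\liminf c>2$, then w.o.p. every minimizer of $\mathbf C_d$ over $d_0\le d\le\bar d$ is also at most $n$.* ⋆

*Proof.* Let $Q=i-M_0-\nu\sum\epsilon_j$. Proposition 1 gives $Ng(R_{d_0}-x)=Q+O_*(N^{3/10})$. In particular, $R_{d_0}=x+O_*(N^{-1/2})$.

Suppose that $d<d_0$, and let $U=Y-\sum_{k\le d}\beta_k^\circ\phi_k$. This variable is orthogonal to $X$ and has all moments. The residuals are therefore $U_j+O_*(N^{-1/2})$. By Assumption 2(ii), $\mathbb P\{|U|\le x+2\delta\}<\tau$ for some $\delta>0$. Since $\bar{\mathbf q}_j\ge\mathbf q_j$, Bernstein's inequality gives $R_d\ge x+\delta>R_{d_0}$ w.o.p.

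Suppose that $d>n$. Then $(Nd)^{1/4}\le dN^{-1/20}$. As $R_d$ is non-decreasing in $c$, Proposition 1 with $c=2$ shows that

$$Ng(R_d-x)\ge Q+bd/2\ge Q+bN^{2/5}/2$$

w.o.p., for all such $d$. Hence $R_d>R_{d_0}$.

The coverage $\mathbf C_d$ is also non-decreasing in $c$. Use (16) and (17) with a fixed coefficient $c_0\in(2,\liminf c)$, and let $a_0>0$ be the corresponding value of $a$. W.o.p., $N(\mathbf C_d-\tau)\ge i-M_0+a_0d/2$ for all $d>n$. On the other hand, $N(\mathbf C_{d_0}-\tau)=i-M_0+O_*(N^{3/10})$. □

For $d\le n$ we have $c\le1/\lambda$, so Proposition 1 applies with the actual coefficient $c$. From now on we work on an event of overwhelming probability on which $\Omega$ and the conclusions of Lemma 4 hold, and on which the remainders in (15) and (16) are at most $N^{\kappa/2}\mathcal E_d$. The variables $\hat d$, $\mathbf C_d$, $S$ and $Z(d)$ are bounded by powers of $N$. The complement of this event is therefore negligible in all the expectations below.

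**Proof of Theorem 1.** Apply Proposition 2 with $m_*=m$. By (5), $v(Nm)^{1/4}=\mu m$. For $t=d/m$, we have $\mathcal E_d\le KN^{-\kappa}\mu m(1+t)$. Dividing (15) by $\mu m$ shows that $\hat t=\hat d/m$ minimizes

$$W_N(t)+t+r_N(t),\qquad\text{where }|r_N(t)|\le KN^{-\kappa/2}(1+t),\tag{30}$$

over the grid $\{d/m:d_0\le d\le\min(n,\bar d)\}$. This grid becomes dense in $[0,\infty)$.

Compare the values of (30) at $\hat t$ and at $d_0/m$, using $|W_N(t)|\le\Lambda(1+t)^{1/2}$. For large $N$,

$$\tfrac12(1+\hat t)-\Lambda(1+\hat t)^{1/2}\le3+2\Lambda .$$

It follows that

$$\hat t+|W_N(\hat t)|\le K(1+\Lambda^2).\tag{31}$$

Hence $(\hat t,W_N)$ is tight. By (30) and Proposition 2(ii), every subsequential limit $(T',B)$ satisfies $B(T')+T'\le B(t)+t$ for all $t\ge0$. By uniqueness, $T'=T$. We conclude that

$$(\hat t,W_N(\hat t))\Rightarrow(T,B(T)).\tag{32}$$

All moments converge, by (31) and Proposition 2(i). □

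**Proof of Theorem 2.** By (16),

$$N(\mathbf C_{\hat d}-\tau)=S+am\hat t+\mu mW_N(\hat t)+O\big(N^{-\kappa/2}\mu m(1+\hat t)\big).\tag{33}$$

Take expectations and use (17), (32) and (29):

$$N\,\mathbb E[\mathbf C_{\hat d}]=i+(a-4\mu)\,m\,\mathbb E[T]+o(\mu m).$$

Here $4\mu-a=3a+4b\ge3\mu$ and $\mu m\to\infty$. Since $i/N-i/(N+1)=O(1/N)$, this is (6).

By (17), (31) and (33), $N(\mathbf C_{\hat d}-\tau)$ differs from $i-M_0$ by $O(N^{1/3})$ in $L^2$. The variable $M_0$ is binomial with parameters $N$ and $\tau$, which gives the limit of the variance. □

**Proof of Theorem 3.** Now $a/c$ is bounded away from zero. Take $m_*=(v/a)^{4/3}N^{1/3}$, so that $m_*\to\infty$ and $v(Nm_*)^{1/4}=am_*$. By (16), the quantity

$$\{N(\mathbf C_d-\tau)-S\}/(am_*)$$

has the form (30) with $t=d/m_*$. By Lemma 4, its minimum is attained at an order $d\le n$. The proof of Theorem 1 therefore shows that this minimum converges to $B(T)+T$ in law, with all moments. By (29), its mean tends to $-3\,\mathbb E[T]$. Since $\mathbb ES=i-N\tau$ and $am_*=v^{4/3}a^{-1/3}N^{1/3}$, we obtain (7). □

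**Proof of Theorem 4.** Suppose that $c/N^{1/4}\to\infty$, and apply Proposition 2(i) with $m_*=1$. In (15) and (16), the sum of $Z(d)$ and the remainder is at most

$$K(1+\Lambda)N^{1/4}\sqrt d+N^{-\kappa/2}cd\tag{34}$$

in absolute value. Hence $\hat d$ minimizes $\mu d(1+r_d)$, where $\max_{d_0\le d\le n}|r_d|\to0$ in probability. When this maximum is below $1/(2d_0+1)$, the only minimizer is $d_0$. This proves consistency.

For large $N$, the last term in (34) is at most $ad/2$. The first term is at most $ad/4+K(1+\Lambda)^2\sqrt N/a$. By (16),

$$N(\mathbf C_{\hat d}-\tau)\ge S+\frac a4-\frac{K(1+\Lambda)^2\sqrt N}a .$$

Since $\sqrt N/a^2\to0$, taking expectations gives $N\,\mathbb E[\mathbf C_{\hat d}]\ge i+a/4-o(a)>i$ for large $N$.

Conversely, suppose that $c/N^{1/4}$ does not tend to infinity. Pass to a subsequence on which $\mu\le AN^{1/4}$. By (15), w.o.p.,

$$Ng(R_{d_0+1}-R_{d_0})\le Z(d_0+1)-Z(d_0)+(A+1)N^{1/4}.$$

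By Proposition 2(iii), the right side is negative with probability bounded away from zero. On that event $\hat d\ne d_0$, so the rule is not consistent. □
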